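# Counting the Clusters of Convex Mixture Models Using the Singularities of the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex likelihood fitting of a Gaussian mixture selects its own number of clusters once the scale $\sigma$ of the components is given. We determine this number as $\sigma\to0$, in the large-sample limit, for smooth heavy-tailed densities on the line. If the density is analytic in a strip of half-width $\tau$, with an isolated singularity on the boundary, then the cluster centers become equally spaced. Their spacing is $\pi\sigma^2/\tau$, wherever the modes of the density lie. If the characteristic function decays regularly like $\exp(-\tau|\xi|^\alpha)$, the number of centers per unit length is asymptotic to $(2\tau/\sigma^2)^{1/(2-\alpha)}/2\pi$ if and only if $\alpha>1/2$. For $\alpha\le1/2$ it is of order $\sigma^{-4/3}$, up to a logarithmic factor. The results cover all finite Student mixtures and all non-Gaussian symmetric stable laws.

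## 1 Introduction

The likelihood of a mixture model is concave in the mixing distribution. This fact underlies the Kiefer–Wolfowitz estimator [9, 11], convex exemplar clustering [10], and the step function method of Xu, Zhu and Zhang [15]. These methods need no prescribed cluster number, but they do need a scale $\sigma$. The authors of [15] ask how this scale affects the estimate. They plot the cluster number against $\sigma$, and explain the dependence through Jaynes's formal solution [8] of the mixture equation. They give no law for the curve, and Jaynes's series diverges for many ordinary densities.

Existing theory has developed in three directions. The first bounds the number of atoms from above. Polyanskiy and Wu [12] prove the bound $O(\sigma^{-2})$ for data in a fixed interval, and $O(\log n)$ for $n$ samples from a subgaussian mixture. Recent work [7] treats correctly specified models in every dimension.

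The second direction is rate-distortion theory, where the fitted mixing distribution is the optimal reproduction law for squared error. Fix [6] and Rose [13] established its discreteness when the Shannon lower bound is not attained. These results do not count the atoms.

The third direction concerns the related problem of Gaussian channel capacity with inputs in a bounded interval. Abbott and Machta [1] predicted a support of size $\sigma^{-4/3}$. After the superlinear bound of [14], a lower bound of this order was proved in [5] and an exact counting law in [16]; see also [17]. In that problem the atoms are forced by the endpoints of the interval.

In this paper we treat smooth positive densities on the whole line, which have no endpoints. We show that the cluster number is given by the frequency at which Jaynes's solution breaks down, and we find the exact smoothness threshold for this law. The exponent $4/3$ turns out to be the lower end of a continuum of exponents, $\max\{4/3,\,2/(2-\alpha)\}$. To our knowledge these are the first asymptotics for the atoms of such sources.

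Several ingredients have precedents. Counting atoms as zeros of an entire function follows [4, 12]. Deducing many atoms from an accurate fit is the strategy of [5, 14]. Oscillation and heat flow arguments for the channel problem appear in [4, 17], and slowly modulated combs of atoms appear heuristically in [1]. Our main new tool is a local comparison with such a comb, averaged over its phase.

Section 2 sets up the problem, Section 3 states the theorems, and Section 4 gives examples. Section 5 lists what remains open. All proofs are in the supplemental file after the references.

## 2 Mixture Models with a Scaling Parameter

Let $\phi_t$ be the $N(0,t)$ density, let $\phi=\phi_1$, and write $\hat v(\xi)=\int e^{-i\xi x}v(x)dx$. Throughout, the data have a continuous density $p$ with

$$p(x)\asymp(1+|x|)^{-q}\quad\text{for some }q>1.\tag{T}$$

### 2.1 The Population Likelihood Functional

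We allow every mixing distribution, which corresponds to an infinitely fine partition in [15]. A *cluster center* is an atom of the fitted distribution, and a *gap* is the interval between consecutive atoms. In the large-sample limit, maximum likelihood minimizes the Kullback–Leibler divergence:

$$G_\sigma=\arg\min_G D(p\,\|\,\phi_{\sigma^2}*G).\tag{1}$$

Put $f=\phi_{\sigma^2}*G_\sigma$, $\eta=1-p/f$ and $u=\phi_{\sigma^2}*\eta$.

Let $J$ be a bounded open interval. Write $N_\sigma(J)$ for the number of atoms of $G_\sigma$ in $J$, and $N_{n,\sigma}(J)$ for the same count for the estimator based on $n$ independent samples. Let $Z_\sigma(J)$ be half the number of zeros of $u$ in $\bar J$, counted with multiplicity.

**Lemma 1.** *Suppose $p$ is not of the form $\phi_{\sigma^2}*G$. Then Eq. (1) has a unique solution, $u$ is entire and not identically zero, and*

$$u\ge0\ \text{ on }\mathbb R,\qquad u=0\ \text{ on the support of }G_\sigma.\tag{2}$$

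*Almost surely,*

$$N_\sigma(J)\le\liminf_n N_{n,\sigma}(J)\le\limsup_n N_{n,\sigma}(J)\le Z_\sigma(J).$$

We bound $N_\sigma$ from below and $Z_\sigma$ from above. The counts therefore also hold for the sample estimator, when $n\to\infty$ first.

### 2.2 The Breakdown Frequency

We consider two classes of densities.

**Definition 1.** *The density $p$ is of class (A) if, for some $\tau>0$:*

- *$p$ is analytic in $|\operatorname{Im}z|<\tau$, and $|p(x+iy)|\le C(y_0)p(x)$ whenever $|y|\le y_0<\tau$;*
- *some $z_0$ with $\operatorname{Im}z_0=\tau$ is an isolated singular point. That is, $p$ continues along every path in a punctured disc about $z_0$, but does not extend analytically to $z_0$.*

*For this class we put $\alpha=1$ and $\psi(\xi)=\tau\xi$.*

Poles, branch points and essential singularities are all allowed.

**Definition 2.** *The density $p$ is of class (S), with index $0<\alpha<2$, if it is even and $\hat p(\xi)=e^{-\psi(\xi)}$ for large $\xi$. Here $\psi$ is real for large positive $\xi$, analytic for large $|\xi|$ in a sector about the positive axis, and $\psi(\xi)\sim\tau\xi^\alpha$ in that sector, with $\tau>0$.*

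Jaynes's series $\sum_j(-\sigma^2/2)^jp^{(2j)}/j!$ has the formal Fourier transform $\hat p(\xi)e^{\sigma^2\xi^2/2}$. The transform of a probability measure cannot exceed one in modulus. The formal solution therefore breaks down at about the frequency

$$\nu_\sigma=\left(2\tau/\sigma^2\right)^{1/(2-\alpha)}.\tag{3}$$

## 3 Asymptotic Properties of the Cluster Number

This section addresses three questions.

1. How many clusters are found, and where?
2. How smooth must the density be for Eq. (3) to give the answer?
3. How can one singularity control clusters far away from it?

All limits are taken as $\sigma\to0$ with $J$ fixed.

### 3.1 Complex Singularities

**Theorem 1.** *Let $p$ be of class (A). For every $J$,*

$$N_\sigma(J)\sim Z_\sigma(J)\sim\frac{\tau|J|}{\pi\sigma^2}.$$

*Every gap meeting $J$ has length at most $(1+o(1))\pi\sigma^2/\tau$. The minimum in Eq. (1) is $\exp\{-(4\tau^2+o(1))/\sigma^2\}$.*

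The count and the gap bound together show that all but a vanishing fraction of the gaps have length $(1+o(1))\pi\sigma^2/\tau$. Centers are thus as frequent in a valley of $p$ as at a mode.

### 3.2 The Smoothness Threshold

**Theorem 2.** *Let $p$ be of class (S). Every gap meeting $J$ has length at most $(1+o(1))2\pi/\nu_\sigma$, and the minimum in Eq. (1) is $\exp\{-(1+o(1))\sigma^2\nu_\sigma^2\}$.*

*(i) If $\alpha>1/2$, then for every $J$,*

$$N_\sigma(J)\sim Z_\sigma(J)\sim\frac{\nu_\sigma|J|}{2\pi}.\tag{4}$$

*(ii) If $\alpha\le1/2$, there is $c_0=c_0(p)>0$ such that for every $J$ and all small $\sigma$,*

$$c_0\,\sigma^{-4/3}\int_J|x|^{1/3}dx\le N_\sigma(J)\le Z_\sigma(J)\le C(p,J)\,\sigma^{-4/3}\log^{2/3}(1/\sigma).$$

*In particular, Eq. (4) holds for every $J$ if and only if $\alpha>1/2$.*

### 3.3 The Reach of a Singularity

We outline the argument. Cutting Jaynes's solution just below $\nu_\sigma$ gives a positive mixing density with a very accurate fit. This forces every gap to be short. A slightly higher frequency cannot be fitted, so $u$ cannot be too small. Jensen's formula then limits the number of atoms within distance $O(\sigma^2\nu_\sigma)$ of the singularity. For $\alpha\ge1$ this distance covers $J$.

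For $\alpha<1$ the distance tends to zero, and the estimate must be carried further. We compare $G_\sigma$ with a comb of slowly varying frequency $\omega$, measured in units where $\sigma=1$. The two Gaussian convolutions in Eq. (2) shift the phase of the comb by about $\frac23(\omega^3)'$. Since heat flow cannot create sign changes, the cube of the true atom frequency can grow at most linearly with distance, up to a logarithm. The threshold arises from comparing the resulting frequency $\sigma^{-4/3}$ with $\nu_\sigma$.

## 4 Examples

Table 1 lists some consequences. A Student density with location $\mu$, scale $s$ and $d$ degrees of freedom is singular at $\mu\pm is\sqrt d$. Singularities cannot cancel in a finite mixture with positive weights.

| Density | Centers per unit length |
|---|---|
| Cauchy with scale $s$ | $s/(\pi\sigma^2)$ |
| Finite Student mixture | $\min_j s_j\sqrt{d_j}/(\pi\sigma^2)$ |
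| Positive rational, nearest pole at height $\tau$ | $\tau/(\pi\sigma^2)$ |
| Standard symmetric stable, $\alpha=3/2$ | $2/(\pi\sigma^4)$ |
| Standard symmetric stable, $\alpha=2/3$ | $2^{3/4}/(2\pi\sigma^{3/2})$ |
| Symmetric stable, $\alpha\le1/2$ | $\sigma^{-4/3+o(1)}$ |

Table 1: Asymptotic cluster numbers

In the second row, one component fixes the spacing everywhere, however small its weight and however distant its location.

## 5 Last Comments

For these densities, the small-scale end of the curve plotted in [15] measures smoothness. Its leading term does not depend on the number of groups in the data.

The results are one-dimensional, and they do not say how large $n$ must be for a given $\sigma$. Part (ii) of Theorem 2 also leaves a logarithmic gap. The comb calculation suggests that, for stable laws, the local number of centers per unit length is asymptotic to

$$\frac1{2\pi}\left(\nu_\sigma^3+\frac{3\pi|x|}{2\sigma^4}\right)^{1/3}.$$

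We have proved this only for $\alpha>1/2$, where the second term is negligible.

## References

[1] M. C. Abbott and B. B. Machta. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.*, 176:214–227, 2019.

[2] S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.*, 390:79–96, 1988.

[3] E. Carneiro, F. Littmann, and J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. *Trans. Amer. Math. Soc.*, 365:3493–3534, 2013.

[4] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inf. Theory*, 66:2006–2022, 2020.

[5] I M. T. H. Firdaus, L. Barletta, and A. Dytso. An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667, 2026.

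[6] S. L. Fix. Rate distortion functions for squared error distortion measures. In *Proc. 16th Allerton Conf.*, pages 704–711, 1978.

[7] Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[8] E. T. Jaynes. *Probability Theory: The Logic of Science*. Cambridge University Press, 2003.

[9] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 27:887–906, 1956.

[10] D. Lashkari and P. Golland. Convex clustering with exemplar-based models. In *NIPS*, 2007.

[11] B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 11:86–94, 1983.

[12] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

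[13] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory*, 40:1939–1952, 1994.

[14] H. Wang, L. Barletta, and A. Dytso. An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. arXiv:2512.22691, 2025.

[15] Y. Xu, Y. Zhu, and Z. Zhang. Convex approximation to mixture models using step functions. Preprint, 2013.

[16] Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808, 2026.

[17] Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. arXiv:2612.10235, 2026.

---

# Supplemental File

*Proof of Lemma 1.* Let $P_n$ be the empirical measure, $G_n$ the sample estimator and $f_n$ its mixture density. By the optimality condition of [11], $u_n=1-\phi_{\sigma^2}*(P_n/f_n)$ is nonnegative and vanishes on the support of $G_n$. Hence the measures $P_n/f_n$ give uniformly bounded mass to unit intervals.

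Fix a sample for which $P_n\to p$ weakly, and let $G$ be a vague subsequential limit of $G_n$. Then $f_n\to f=\phi_{\sigma^2}*G$ locally uniformly, and the mass bound excludes $G=0$. So $u_n\to u$ locally uniformly in $\mathbb C$, and Eq. (2) holds. Integrating $1-u$ against $G$ shows that $G$ has mass one.

For any mixture $f_*=\phi_{\sigma^2}*G_*$,

$$\int p\log(f_*/f)\le\int p\,(f_*/f-1)=-\int u\,dG_*\le0,$$

with equality only if $f_*=f$. The minimum is finite because $\phi_{\sigma^2}*p\asymp p$. Thus $G$ is the unique minimizer and $G_n\to G$. If $u\equiv0$ then $\eta=0$, which was excluded.

The lower bound on $N_{n,\sigma}$ follows from weak convergence. The upper bound follows from Hurwitz's theorem, since each atom of $G_n$ is a zero of $u_n$ of multiplicity at least two. ∎

## A. Conventions

Put $L=1/\sigma$ and measure lengths in units of $\sigma$. From now on $p(x)$ stands for $p(x/L)$. Thus $p$ and $G$ have mass $L$, $f=\phi*G$, $u=\phi*\eta$, and $J$ becomes $LJ$.

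Let $\kappa$ be the large root of $\psi(L\kappa)=\kappa^2/2$. Then $\kappa\sim\sigma\nu_\sigma\asymp L^{\alpha/(2-\alpha)}$. Define the tolerance

$$m=(1+\kappa/L)\log L\ \text{ in class (S)},\qquad m=\varepsilon\kappa^2\ \text{ in class (A)},$$

where $\varepsilon>0$ is small and fixed. Constants $c,C$ do not depend on $\varepsilon$, and $L$ is always sufficiently large. We write $X\preceq Y$ for $X\le e^{Cm}Y$, so powers of $L$ are absorbed. We put $W(x)=e^{-\beta(x-x_0)^2/2}$.

By Eq. (2),

$$0\le u\le1,\qquad \phi*|\eta|\le2,\qquad |u(x+iy)|\le e^{y^2/2}(\phi*|\eta|)(x).\tag{5}$$

## B. The Count Near the Singularity

Fix a smooth $\chi$ that decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. For a constant $A$, define

$$k_\pm=\kappa\pm Am/\kappa,\qquad \chi_\pm(\xi)=\chi(L(|\xi|-k_\pm)),\qquad \hat g_\pm=\hat p\,e^{\xi^2/2}\chi_\pm.$$

**Lemma 2.** *For every sufficiently large $A$:*

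*(a) $|g_--p|+|g_-''|\le CL^{-2}p$, $\ \int|\xi\hat g_-|\le C/L$, and $|p-\phi*g_-|\preceq e^{-\kappa^2/2}p$.*

*(b) $\|g_+\|_1\le e^{CAm}$ and $|p-\phi*g_+|\le e^{-\kappa^2/2-cAm}p$, with $c$ independent of $A$.*

*Proof.* Use the original units in this proof. A smooth partition of unity gives $p=\sum_{n\in\mathbb Z}p_n$, with $\hat p_n$ supported in $[n-1,n+1]$. By (T), convolution with a Schwartz function preserves the bound $O(p)$, with a constant controlled by finitely many seminorms. Hence $|p_n|\le Cp$.

For large $|n|$ there are better bounds. In class (S), Cauchy's estimates for $\psi$ and integration by parts give $|p_n|\le|n|^Ce^{-\psi(|n|-1)}p$. In class (A), write $p_n$ as a convolution of $p(\cdot\mp iy)$ with $y$ close to $\tau$. This gives $|p_n|\le e^{-(1-o(1))\psi(|n|)}p$. A Fourier multiplier enlarges these bounds by at most a constant times its $C^j$ norm on $[n-2,n+2]$, for a fixed $j$.

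We have $\xi\psi'/\psi\to\alpha\in(0,2)$. So $\psi(\xi)-\sigma^2\xi^2/2$ is at least $c\psi(\xi)$ on $[C,L\kappa/2]$, and is comparable to $\kappa^2(1-\xi/(L\kappa))$ on $[L\kappa/2,2L\kappa]$. Likewise,

$$\pm\big(k_\pm^2/2-\psi(Lk_\pm)\big)\asymp Am,\qquad \pm\big(\psi(Lk_\pm)-\kappa^2/2\big)\asymp Am.\tag{6}$$

For $|n|\asymp L\kappa$, all the losses above are $e^{O(m)}$, independently of $A$. Now sum over $n$ with the multipliers $1-\chi_\pm$, $\ e^{\sigma^2\xi^2/2}\chi_+$, $\ (e^{\sigma^2\xi^2/2}-1)\chi_-$ and $\xi^2e^{\sigma^2\xi^2/2}\chi_-$. The same summation bounds $\int|\xi\hat g_-|$. ∎

Fix a large $A$ and put $g=g_-$. It is positive with mass $L$, so it competes in Eq. (1). Bounding the divergence by $\chi^2$, we obtain

$$D(p\|f)\preceq e^{-\kappa^2},\qquad \|f-p\|_1+\|f-p\|_\infty\preceq e^{-\kappa^2/2},\qquad \int_x^{x+1}|\eta|\preceq(1+|x|)^qe^{-\kappa^2/2}.\tag{7}$$

The $L^1$ bound is Pinsker's inequality. The uniform bound follows by Fourier inversion of $f-\phi*g$, whose transform is $\preceq\min(e^{-\kappa^2/2},e^{-\xi^2/2})$. The last bound follows from the uniform one where $p\ge2\|f-p\|_\infty$, and from Eq. (5) elsewhere.

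The next lemma shows that a long gap forces an error.

**Lemma 3.** *Let $\rho\ge1$, $0\le\beta\le1/(2\rho^2)$ and $k\to\infty$. Let $g_*\in L^1$ satisfy $g_*(x_0)>0$ and*

$$|g_*(x_0+\theta)+g_*(x_0-\theta)-2g_*(x_0)|\le o(1)\,g_*(x_0)(\theta/\rho)^2(1+|\theta|/\rho)^q.$$

*If $G$ has no atom within $\pi/k$ of $x_0$, then*

$$\int W\,|f-\phi*g_*|\ge\frac{c\,g_*(x_0)}{\rho k^2}\exp\Big\{-\frac{(k+1/\rho)^2}{2(1-\beta)}\Big\}.$$

*Proof.* Take $x_0=0$. The function $T(s)=\cos^2(s/2)/(\pi^2-s^2)$ has exponential type one and is nonpositive for $|s|\ge\pi$. It vanishes on $\pi+2\pi\mathbb Z$, so $\int T=0$ by Poisson summation. Let $\Xi$ be an even Schwartz function with spectrum in $[-1,1]$ and $0\le\Xi\le\Xi(0)=1$. Put $F(\theta)=T(k\theta)\Xi(\theta/\rho)W(\theta)$.

Then $\int F\,dG\le0$, whereas

$$\int F=\int T(k\theta)\big(\Xi(\theta/\rho)W(\theta)-1\big)d\theta\ge\frac{c}{\rho k^2}-\frac{C}{\rho^2k^3}.$$

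Since $|T(s)|\le C/s^2$, the hypothesis on $g_*$ gives $\int Fg_*\ge c\,g_*(0)/(\rho k^2)$.

By the mean value property, $F=\phi*h$ with $h(x)=\int F(x+is)\phi(s)ds$. Moreover $|h|\le CW\exp\{(k+1/\rho)^2/(2-2\beta)\}$. The claim follows from $\int F\,d(g_*-G)=\int h\,(\phi*g_*-f)$. ∎

Apply Lemma 3 with $g_*=g$, $\beta=0$ and $\rho=L/\log L$. By Eq. (7), there is $k=\kappa-O(m/\kappa)$, with $k\le k_-$, such that

$$\text{every gap meeting }\{|x|\le(\kappa L)^3\}\text{ has length at most }2\pi/k.\tag{8}$$

An error in the fit, in turn, forces $u$ to be large nearby.

**Lemma 4.** *Let $g_*\in L^1$, $L^{-C}\le\beta\le1/2$ and $1\le S\le L^C$. Then*

$$c\int W(f-p)^2\le\int W|\eta|\,|p-\phi*g_*|+L^C(1+\|g_*\|_1)\Big(e^{\beta S^2/2}\int Wu+e^{-S^2/8}\Big).$$

*Proof.* Let $F=W\cdot(f-\phi*g_*)$ and $B=L+\|g_*\|_1$. Since $\eta(f-p)=(f-p)^2/f\ge c(f-p)^2$, it suffices to bound $\int\eta F$.

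We have $|F(x+is)|\le BW(x)e^{(1+\beta)s^2/2}$. A contour shift gives $|\hat F(\xi)|\le L^CBe^{-\xi^2/4}$. Put $h(x)=\int_{-S}^SF(x+is)\phi(s)ds$. Then

$$|h|\le BSe^{\beta S^2/2}W,\qquad \widehat{\phi*h}(\xi)=\hat F(\xi)\int_{-S}^S\phi(s+\xi)ds.$$

Hence $\|F-\phi*h\|_\infty\le L^CBe^{-S^2/6}$. Use this for $|x-x_0|\le2S/\sqrt\beta$, and the Gaussian bounds on $F$ and $h$ beyond. With Eq. (5) this gives $\int|\eta||F-\phi*h|\le L^CBe^{-S^2/8}$. Finally, $\int\eta\,(\phi*h)=\int uh$. ∎

**Lemma 5.** *Let $|x_*|\le(\kappa L)^2$. Then $u(x_*)\preceq e^{-\kappa^2}$. For every interval $I\subset[x_*-D,x_*+D]$ with $D\le\kappa^2$,*

$$Z(I)\le\frac{k|I|}{2\pi}+Ce^{2D/\kappa}\Big(\log\frac1{u(x_*)}-\kappa^2+Cm\Big).$$

*Proof.* Assume $u(x_*)>0$. On the real axis, the Green function of the strip $|\operatorname{Im}z|<\kappa$ with pole $x_*$ is $\Gamma(x)=\log\coth(\pi|x-x_*|/4\kappa)$. Its integral is $\pi\kappa$. By Eqs. (5) and (7), $|u(x\pm i\kappa)|\preceq(1+|x|)^q$.

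List the real zeros $\theta$ within $\kappa^2$ of $x_*$, each with half its multiplicity. The Poisson–Jensen formula gives

$$2\sum_\theta\Gamma(\theta)\le\log(1/u(x_*))+Cm.$$

Let $\Delta_\theta$ be the distance from $\theta$ to the next zero, moving away from $x_*$. By Eq. (8), $0\le\Delta_\theta\le2\pi/k$. Monotonicity of $\Gamma$ gives $\sum\Gamma(\theta)\Delta_\theta\ge\pi\kappa-C(\log L)/k$. Therefore

$$0\le2\sum_\theta\Gamma(\theta)\Big(1-\frac{k\Delta_\theta}{2\pi}\Big)\le\log\frac1{u(x_*)}-\kappa^2+Cm.$$

Each term is nonnegative, and $\Gamma\ge e^{-2D/\kappa}$ on $I$. Both claims follow. ∎

**Lemma 6.** *We have $\int(f-p)^2\succeq e^{-\kappa^2}$. For every interval $I\subset[-D,D]$ with $D\le\kappa^2/2$,*

$$Z(I)\le k|I|/2\pi+Cme^{2D/\kappa}.\tag{9}$$

*Proof.* Let $\beta=m/\kappa^2$. We first find $x_0=O(\kappa)$ with

$$\int W(f-p)^2\succeq e^{-\kappa^2}.\tag{10}$$

*Class (S).* Take $x_0=0$. Then $\widehat{Wp}=\phi_\beta*\hat p$, and $\hat p$ is positive outside $|\xi|\le C/L$. Keeping only the frequencies in $[k_+-\sqrt\beta,k_+]$ gives

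$$\widehat{Wp}(k_+)\ge ce^{-\psi(Lk_+)}-L^Ce^{-\kappa^2/4\beta}.$$

On the other hand, $|\widehat{Wf}(k_+)|\le Le^{-k_+^2/(2+2\beta)}$. For large $A$, Eq. (6) shows that the difference is $\succeq e^{-\kappa^2/2}$. The Cauchy–Schwarz inequality gives Eq. (10).

*Class (A).* It suffices to show that $\int_0^L(f-p)^2\ge e^{-(1+\varepsilon)\kappa^2}$. Suppose this fails along a sequence $\sigma\to0$, and return to the original units.

Cut a small disc about $z_0$ along the ray from $z_0$ in direction $e^{i\pi/4}$. Let $\Omega$ be the union of this slit disc with the strip $0<\operatorname{Im}z<\tau$. Then $p$ is analytic in $\Omega$, and

$$v_\sigma(x+iy)=2\tau(y-\tau)-\sigma^2\log|f-p|(x+iy)$$

is superharmonic there. Eq. (7) holds for every $\varepsilon$, so

$$|\hat f-\hat p|\le e^{-(2\tau^2-o(1))/\sigma^2},\qquad |\hat f|\le e^{-\sigma^2\xi^2/2},\qquad |\hat p|\le C_ye^{-y|\xi|}\quad(y<\tau).$$

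Split the inversion integrals at $|\xi|=2\tau/\sigma^2$. This gives $v_\sigma\ge-o(1)$ for $0\le y<\tau$, and $\sigma^2\log|f|\le2\tau(y-\tau)_++o(1)$ for $0\le y\le2\tau$. Hence $v_\sigma\ge-o(1)$ locally uniformly in $\Omega$, up to the real axis.

Our supposition and Jensen's inequality give $\int_0^1v_\sigma(x)dx\ge\varepsilon\tau^2$. By the Poisson formula, $v_\sigma$ is bounded below by a positive constant on a fixed closed disc $K\subset\Omega$. By the minimum principle, $\liminf v_\sigma$ dominates a positive multiple of the harmonic measure of $\partial K$ in $\Omega\setminus K$, locally uniformly.

Near $z_0$, and outside a fixed small angle about the slit, this harmonic measure is at least $c|z-z_0|^{1/2}$. This is Hopf's lemma after a square root map. On a small enough circle about $z_0$, the resulting bound exceeds $2\tau|z-z_0|$. So $f\to p$ uniformly on that circle, except on a short arc.

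Repeat the argument with the slit in direction $e^{3i\pi/4}$. The entire functions $f$ then converge uniformly on a whole circle, and hence inside it. Their limit extends $p$ to $z_0$, a contradiction. This proves Eq. (10).

Now apply Lemma 4 with $S=4\kappa$ and $g_*=g_+$, using a larger constant $A$ for $g_+$. By Lemma 2(b) and Eq. (7), the first term on the right is negligible against Eq. (10). Hence $\int Wu\succeq e^{-\kappa^2}$, and some $x_*$ satisfies

$$u(x_*)\succeq e^{-\kappa^2+\beta(x_*-x_0)^2/4}.$$

Since $u\le1$, we have $|x_*|\le C\kappa^2$. The first claim of Lemma 5 improves this to $|x_*|\le C\kappa$. The second claim gives Eq. (9). ∎

*Proof of Theorem 1, and of Theorem 2 for $\alpha\ge1$.* For every $\alpha$, Eq. (8) gives the gap bound and $N(LJ)\ge kL|J|/2\pi-1$. Also for every $\alpha$, Eq. (7), Lemma 6 and the inequality $D(p\|f)\ge\int(\sqrt f-\sqrt p)^2$ give the value of the minimum.

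If $\alpha\ge1$ then $L=O(\kappa)$, so Eq. (9) gives $Z(LJ)\le kL|J|/2\pi+Cm$. In class (S), $m=o(\kappa L)$. In class (A), $m=O(\varepsilon\kappa L)$, and we let $\varepsilon\to0$. ∎

## C. The Count Far from the Singularity

From now on $p$ is of class (S) with $\alpha<1$. Thus $L^c\le\kappa\le L^{1-c}$ and $m\asymp\log L$. By uniqueness $G$ is even, so we work on the positive axis. Fix $B_0\ge1$ with $J\subset[-B_0,B_0]$. Constants may depend on $B_0$.

We first construct a much more accurate deconvolution away from the origin.

**Lemma 7.** *There are constants $\delta_0,C_0>0$ and a function $g^\sharp$, real on the real axis, with these properties. Both $p$ and $g^\sharp$ are analytic in*

$$\{C_0\kappa\le|z|\le10B_0L,\ |\arg z|\le\delta_0/4\},$$

*their $j$-th derivatives there are $O(L^{-j})$, and $g^\sharp-p=O(L^{-2})$. Extend $g^\sharp$ by zero to the rest of $\mathbb R$. For $2C_0\kappa\le x\le3B_0L$ and $0<t\le1$,*

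$$|\phi*g^\sharp-p|(x)\le e^{-cx^2},\qquad |\phi_t*(g^\sharp-g)|(x)\le L^{-10}e^{-tk^2/2}.$$

*Proof.* Take $0<\delta_1\ll\delta_0\ll1$ and a large constant $\xi_0$. Put

$$H_t(z)=\frac1{2\pi}\int_0^{\delta_1e^{i\delta_0}z}\hat p(\xi)\,e^{(1-t)\xi^2/2+i\xi z}d\xi,\qquad g_t(z)=H_t(z)+\overline{H_t(\bar z)},\qquad g^\sharp=g_0.$$

The path follows the real axis to $\xi_0/L$ and is then straight. On it, $|\hat p(\xi)|\le CLe^{-c|L\xi|^\alpha}$ and the exponential is at most $Ce^{-c|\xi||z|}$.

Rotating the inversion contour continues $p$ to the sector and gives $g_1=p+O(e^{-c|z|^2})$. The same bounds give the derivative estimates and $g_0-g_1=O(L^{-2})$. For $|\theta-x|\le x/2$, freezing the endpoint of $H_0(\theta)$ at its value for $x$ costs $e^{-cx^2}$. Hence $\phi_t*g^\sharp(x)=g_t(x)+O(e^{-cx^2})$, which proves the first inequality.

The cutoff $\chi_-$ is an average of sharp cutoffs at points $k'\in[k_-,k_-+1/L]$. So $g_t(x)-\phi_t*g(x)$ is an average of the same integrals, started at $k'$. Take the path along $\xi=k'+se^{i\delta_0}$, $0\le s\le\delta_1x$, and then to the endpoint. The last piece costs $e^{-cx^2}$.

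On the ray, $\operatorname{Re}\psi(L\xi)$ increases, and the exponential is at most $e^{(1-t)k'^2/2-s}$ when $C_0$ is large. The integral is therefore at most $CL\exp\{k'^2/2-\psi(Lk')-tk'^2/2\}$. Eq. (6) finishes the proof, since $A$ is large. ∎

Define

$$E_t(k)=\sum_{n\ne0}e^{-tn^2k^2/2},\qquad \lambda_t=t+\kappa^{-2}.$$

Considering $t\kappa^2\ge1$ and $t\kappa^2\le1$ separately, we find

$$-\partial_k\log E_t(k)\asymp\kappa\lambda_t\qquad(k\asymp\kappa).\tag{11}$$

The next lemma says that heat flow started from $G$ stays below the crests of a lattice of frequency $k$, up to a small relative error.

**Lemma 8.** *After decreasing $k$ by $O(m/\kappa)$, which preserves the earlier statements, the following hold uniformly for $2C_0\kappa\le x\le3B_0L$ and $0<t\le1$:*

$$\phi_t*(G-g^\sharp)(x)\le p(x)E_t(k)(1+o(\lambda_t)),\qquad |\phi_t*\eta(x)|\le\tfrac12e^{-(1+t)k^2/2}.$$

*Proof.* Carneiro, Littmann and Vaaler [3] construct an even integrable function $U\ge\phi_t$, with spectrum in $[-k,k]$, that equals $\phi_t$ on $(2\pi/k)\mathbb Z$. Let $Q=U-\phi_t$. Both $Q$ and $Q'$ vanish on that lattice. Poisson summation therefore gives $\sum_n(n+1)\hat Q(\xi+nk)=0$. It follows that

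$$\hat Q(\xi)=\sum_{n\ne0}(n+1)e^{-t(|\xi|+nk)^2/2}\quad(|\xi|\le k),\qquad \hat Q(\xi)=-e^{-t\xi^2/2}\quad(|\xi|\ge k).$$

Thus $\hat Q(0)=E_t$, and $\hat Q$ is Lipschitz with constant $C|\partial_kE_t|$. By Lemma 2(a) and Eq. (11),

$$Q*g(x)=E_t\,\big(p(x)+O(L^{-2}+\kappa\lambda_t/L)\big).$$

By Eq. (7), we may decrease $k$ so that $|\hat G-\hat g|\le L^{-10}e^{(\xi^2-k^2)/2}$. Since $|\hat U|\le e^{-t\xi^2/2}+E_t$, this gives $|U*(G-g)|\le L^{-9}E_t$. The first claim now follows from Lemma 7 and

$$\phi_t*G\le U*G=\phi_t*g+Q*g+U*(G-g).$$

For the second claim it suffices to show $|\phi_t*\eta(x)|\preceq e^{-(1+t)\kappa^2/2}$. For $t\le\kappa^{-2}$ this follows from Eq. (7). For larger $t$, use

$$\phi_t*\eta(x)=\int u(x+iy)\phi_{1-t}(y)dy.$$

Eqs. (5) and (7) give $|u(x+iy)|\preceq e^{(y^2-\kappa^2)/2}$. Lemma 5 and the two-constants theorem in a long rectangle give $|u(x+iy)|\preceq e^{\kappa|y|-\kappa^2}$ for $|y|\le\kappa$. Integrating these bounds proves the claim. ∎

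### The comparison comb

Let $R$ be a large constant, $M=\log^2L$ and $\Lambda=(\log\log L)^{3/4}$. Given $x_0\in[4\Lambda\kappa,B_0L]$, put

$$a=\Lambda\kappa,\quad x_1=2a,\quad x_2=2x_0-x_1,\quad b=2x_0-a,\quad I^+=[a/2,\,b+a/2],$$

$$\omega_0=(\kappa^3+3\pi Mx_0)^{1/3},\qquad r_0=R\omega_0,\qquad r_1=r_2=R\kappa.$$

Note that $\omega_0=o(x_0)$. Let $\Theta_i$ be the convolution of $(x-x_i)_+$ with $\phi_{r_i^2}$, and define

$$w=\frac{(k-2/k)^3}{3\pi}+M(\Theta_1-2\Theta_0+\Theta_2),\qquad \omega=(3\pi w)^{1/3},\qquad \varphi'=\omega.$$

So $w$ is a smoothed tent of slope $M$, symmetric about $x_0$, on a flat base.

Let $d(x)=\min_i(r_i+|x-x_i|)$. Until the end of Theorem 3, constants do not depend on $R$. We use three elementary facts.

**(F1)** On $I^+$ we have $cR\omega\le d\le C\min(x,w/M)$. Also $\int_{I^+}\omega/d^2\le C/R$ and $\int_{I^+}1/d\le C\log L$. These follow from the tent shape and the bound $\omega(x)\le Cr_i/R+C(M|x-x_i|)^{1/3}$.

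**(F2)** On the disc $|z-x|\le cd(x)$ we have $|w'|\le CM$, because the error function is bounded on $|\operatorname{Im}z|\le1+|\operatorname{Re}z|/2$. Hence $\omega$ is analytic there, $|\omega(z)/\omega(x)-1|\le1/10$, and $\omega'=\pi w'/\omega^2=O(M/\omega^2)$. Lemma 7 applies on this disc, and $|p|\asymp1$.

**(F3)** Within complex distance $O(\kappa)$ of $a$ or $b$, we have $w'=o(1)$ and $\omega=k-(2+o(1))/k$. Indeed, each corner $x_i$ is at least $c\Lambda r_i/R$ away, and $Me^{-c\Lambda^2/R^2}\to0$. If $\omega_0\ge2\kappa$, the middle corner is even $L^cr_0$ away.

**Lemma 9.** *For each $\gamma\in\mathbb R$ there is a positive measure $\tilde G$, whose atoms are the points of $I^+$ with $\varphi\in\gamma+2\pi\mathbb Z$, having the following properties. Put $\tilde f=\phi*\tilde G$, $\ \tilde\eta=(1-p/\tilde f)\mathbf 1_{[3a/4,\,b+a/4]}$ and $\tilde u=\phi*\tilde\eta$.*

*(a) On $[a-1,b+1]$, $\tilde u$ is a positive function times*

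$$1+\cos(\Psi-\gamma)-(1+o(1))L^{-10}.$$

*Here $\Psi=\varphi-2\pi w'+\varrho$ is increasing and independent of $\gamma$, and $\int|\varrho'|\le CM/R$.*

*(b) At every atom of $\tilde G$ within distance $1$ of $a$ or $b$, both $\phi_t*(G-\tilde G)$ and $\phi_t*(\eta-\tilde\eta)$ are negative for $0<t\le1$.*

*Proof.* Give the atom $\theta$ the mass $2\pi H(\theta)/\omega(\theta)$. Here $H=g^\sharp+h$, and $h$ is an exponentially small analytic correction chosen in Step 3. Write $B=e^{i(\varphi-\gamma)}$ and

$$P(z,s)=\varphi(z+s)-\varphi(z)-\omega(z)s=s^2\int_0^1(1-v)\,\omega'(z+vs)\,dv.$$

For $|s|\le C|\omega|$, (F2) gives $P=O(M)$, $\partial_sP=O(M/\omega)$ and $\omega(z+s)^2-\omega(z)^2=O(M)$.

Every Gaussian integral below is cut at distance about $10\omega$. The tails, and the vertical sides in contour shifts of height at most $2\omega$, contribute $O(e^{-3\omega^2})$. By (F1), all contours stay in the discs of (F2) when $R$ is large.

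*Step 1: Poisson summation.* Write $\omega=\omega(x)$. Cut at points where $B=-1$ and sum in the variable $\varphi$. This replaces $\tilde G$ by $\sum_{n\in\mathbb Z}HB^n$. For $n\ge1$, shift the $n$-th integral to height $\min(tn,2)\omega$. On the vertical sides $|B|\le1$ and $B$ stays away from $1$, so the partial sums of $\sum B^n$ are bounded there. A term with $tn\ge2$ is $O(e^{-n(\omega^2-CM)})$. Therefore, with $s_n=\zeta+itn\omega$,

$$\phi_t*(\tilde G-H)(x)=2\operatorname{Re}\sum_{1\le n<2/t}B(x)^ne^{-tn^2\omega^2/2}\int H(x+s_n)e^{inP(x,s_n)}\phi_t(\zeta)d\zeta+O(e^{-1.9\omega^2}).\tag{12}$$

*Step 2: the first harmonic.* For $j=1,2$, let $s=\zeta_1+\dots+\zeta_j+ij\omega(z)$, and define

$$F_j(z)=e^{i\varphi(z)-j\omega(z)^2/2}\int\frac{g^\sharp(z+s)}{p_j}\,e^{iP(z,s)}\prod_{l\le j}\phi(\zeta_l)\,d\zeta_l.$$

Here $p_1=p(z)$, $p_2=p(z+\zeta_1+i\omega(z))$, and each $\zeta_l$ runs from $-10\omega(z)$ to $10\omega(z)$. On the real axis, shifting each variable by $i\omega$ shows that

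$$\phi*(g^\sharp e^{i\varphi})=pF_1+O(e^{-2\omega^2}),\qquad \phi*F_1=F_2+O(e^{-2\omega^2}).$$

On the discs of (F2) with half the radius, the bounds on $\partial_sP$, $p$ and $g^\sharp$ give

$$F_j=\exp\big\{i\varphi-j\omega^2/2+iP(z,ij\omega)+O(M/|\omega|+|\omega|/L)\big\}.\tag{13}$$

The error is analytic and $O(L^{-c})$. Also $|w''|\le CM/d$ by Cauchy's estimate, so

$$P(z,2i\omega)=-2\pi w'(z)+O(M|\omega|/d+L^{-c}).$$

Let $\Psi=\arg F_2$. Cauchy's estimate gives $|\varrho'|\le CM\omega/d^2+CL^{-c}/d$. Then (F1) gives the asserted bound on $\int|\varrho'|$. Moreover $\Psi'\sim\omega$.

*Step 3: the correction.* By Eq. (13) and reflection, $|F_1|^2$ and $|F_2|$ continue analytically from the real axis. Within $C\omega$ of $x$, their continuations have modulus $e^{-\omega(x)^2+O(M)}$. Let

$$\mathcal J=\sum_{j\le M}\frac{(-\partial^2/2)^j}{j!}$$

be the truncated Jaynes series. It inverts convolution with $\phi$ on polynomials of degree at most $2\lfloor M\rfloor$. By Cauchy's estimates, it preserves the upper bound $e^{-\omega^2+CM}$ on slightly smaller discs. For functions $v$ obeying that bound, Taylor's formula gives

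$$\phi*\mathcal Jv-v=O(\mathcal E),\qquad \mathcal E=e^{-\omega^2-cM\log L}=o(L^{-10}|F_2|).$$

Set

$$\ell=2(1-L^{-10})\,\mathcal J|F_2|,\qquad h=\mathcal J\big(p\,(\ell+2|F_1|^2)\big).$$

Then $h=O(e^{-\omega^2+CM})$, so $H>0$. The continuation of $|F_2|$ varies by a bounded factor on discs of radius $\omega/M$, so $\ell\sim2|F_2|>0$.

*Step 4: proof of (a).* Eq. (12) with $t=1$ gives

$$\tilde f/p-1=2\operatorname{Re}(e^{-i\gamma}F_1)+\ell+2|F_1|^2+O(\mathcal E).$$

Expanding the reciprocal to second order,

$$\tilde\eta=\ell+2\operatorname{Re}\big(e^{-i\gamma}F_1-e^{-2i\gamma}F_1^2\big)+O(\mathcal E).\tag{14}$$

A shift by $2it\omega$ gives $|\phi_t*F_1^2|\le e^{-(1+2t)\omega^2+CM}$. Hence

$$\tilde u=2(1-L^{-10})|F_2|+2\operatorname{Re}(e^{-i\gamma}F_2)+O(\mathcal E),$$

which is (a).

*Step 5: proof of (b).* At such an atom $B(x)=1$. By (F3), $|P(x,s)|\le o(1)|s|^2/\omega^2$. Also $H(x+s)=p(x)+O(|s|/L+L^{-2})$. The $n$-th integral in Eq. (12) is therefore

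$$p(x)+o(1)\,(\omega^{-2}+tn^2)e^{tn^2}.$$

Summing over $n$,

$$\phi_t*(\tilde G-g^\sharp)(x)=p(x)E_t(\omega)(1+o(\lambda_t)).$$

Since $\omega\le k-1/k$, Eq. (11) gives $E_t(\omega)\ge(1+c\lambda_t)E_t(k)$. The first inequality of Lemma 8 now gives the first sign.

By (F3) and a contour shift, $\phi_t*F_1(x)=(1+o(1))e^{i\gamma-(1+t)\omega^2/2}$. Since $\ell>0$, Eq. (14) gives $\phi_t*\tilde\eta(x)\ge e^{-(1+t)\omega^2/2}$. The second inequality of Lemma 8 gives the second sign. ∎

**Theorem 3.** *There is a constant $R$ with the following property. For every $\delta>0$, all large $L$ and all $x_0\in[4\Lambda\kappa,B_0L]$, some gap meeting $\{|x-x_0|\le R^2\omega_0\}$ is longer than $2\pi(1-\delta)/\omega_0$.*

*Proof.* We use Sturm's theorem [2]: if a solution of the heat equation on a rectangle does not vanish on the two lateral sides, its number of sign changes does not increase with time.

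Let $\theta_1<\dots<\theta_n$ be the atoms of $G$ in $[a,b]$. Choose $\gamma$ so that $G$ and $\tilde G$ share no atom, which holds for almost every $\gamma$. Let $[a_\gamma,b_\gamma]\supset[a,b]$ be the smallest interval whose endpoints are atoms of $\tilde G$. Let $\mathcal N(\gamma)$ be the number of gaps of $\tilde G$ that contain some $\theta_j$.

On this interval, $G-\tilde G$ has at most $2\mathcal N+4$ sign changes. The same holds for $\phi_t*(G-\tilde G)$ at small $t$. Indeed, between two adjacent atoms, the contributions of all other atoms and their derivatives are then exponentially negligible.

By Lemma 9(b) and Sturm's theorem, the bound passes to $f-\tilde f$. This function has the same sign as $\eta-\tilde\eta$. A second application passes the bound to $u-\tilde u$.

Now divide the interval at the points where $\Psi\in\gamma+\pi+2\pi\mathbb Z$. At these points $u-\tilde u>0$. At each $\theta_j$ whose $\Psi$-distance from them exceeds $L^{-4}$, we have $u-\tilde u<0$. If $\mathcal N'(\gamma)$ of the pieces contain such an atom, there are at least $2\mathcal N'-2$ sign changes. Thus

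$$\mathcal N'(\gamma)\le\mathcal N(\gamma)+3.$$

Average over $\gamma\in[0,2\pi)$, and write $\Delta_jv=v(\theta_{j+1})-v(\theta_j)$. The mean of $\mathcal N$ is

$$1+\sum_j\min(1,\Delta_j\varphi/2\pi).$$

The mean of $\mathcal N'$ is at least $1-L^{-4}$ times the same expression with $\Psi$ in place of $\varphi$. Both sums are $O(L^2)$.

Removing $\varrho$ from $\Psi$ changes the sum by at most $CM/R$. By (F3) and Eq. (8), $\sum_j\Delta_jw'=o(1)$. Since $\min(1,y)=y-(y-1)_+$, we obtain

$$\sum_jT_j\le4+\frac{CM}R,\qquad T_j=\Big(\frac{\Delta_j\varphi}{2\pi}-1\Big)_+-\Big(\frac{\Delta_j\varphi}{2\pi}-\Delta_jw'-1\Big)_+.\tag{15}$$

Suppose the conclusion fails. We bound the sum from below.

For gaps meeting $\{|x-x_0|\le Rr_0\}$, we have $\Delta_j\varphi/2\pi\le1-\delta+o(1)$ and $\Delta_jw'=o(1)$. So $T_j=0$ for these gaps.

For any other gap, $T_j$ is at least minus the integral of the negative part of $w''$ over that gap. These negative contributions total at most $4Me^{-R^2/2}$ in size.

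Finally consider $I=[x_1,x_1+r_1]$. On this interval,

$$w''\ge M/(5r_1),\qquad \omega\ge k(1+cRM/\kappa^2).$$

By Eq. (9), the number of atoms in $I$ exceeds $k|I|/2\pi$ by at most $Ce^{C\Lambda}\log L=o(M)$. By Eq. (8), only $o(\kappa^2)$ gaps in $I$ can then be shorter than $(1-M/\kappa^2)2\pi/k$. They cover a length $o(\kappa)$.

For the remaining gaps in $I$, we have $\Delta_j\varphi/2\pi-1\ge(cR-C)M/\kappa^2\ge\Delta_jw'$ when $R$ is large. So $T_j=\Delta_jw'$, and these gaps contribute at least $M/6$.

Eq. (15) now gives $M/6-4Me^{-R^2/2}\le4+CM/R$. This is false for large $R$ and $L$. ∎

### The lower bound of order $\sigma^{-4/3}$

**Lemma 10.** *There is $C_1$, depending only on $p$, with the following property. For every $\delta>0$ and all large $L$, each $x_0\in[\delta L,B_0L]$ is within $C_1x_0^{-1/3}$ of an atom of $G$.*

*Proof.* For a small constant $\varepsilon$, put

$$\mu=G-g^\sharp,\quad v=\phi*\mu,\quad K=\lfloor x_0^{2/3}\rfloor,\quad \beta=\varepsilon x_0^{-1/3},\quad V(x)=\operatorname{sech}\beta(x-x_0).$$

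Cauchy's estimates give $|V^{(n)}|\le Cn!\beta^nV$. Also $|v^{(n)}|\le CL\sqrt{n!}$, because $\|\phi^{(n)}\|_\infty\le\sqrt{n!}$. Since $g^\sharp\ge0$, Eq. (2) gives

$$\int\eta\;\phi*(V\mu)=\int Vu\,d\mu\le0.\tag{16}$$

Expanding $V(x+\cdot)$ in Hermite polynomials gives

$$\phi*(V\mu)=\sum_{n\ge0}\frac{(\phi*V)^{(n)}\,v^{(n)}}{n!}.$$

For $n\ge K$, put $K$ of the derivatives on $V$. The Cauchy–Schwarz inequality then gives $|(\phi*V)^{(n)}|\le C\sqrt{(n-K)!}\,K!\,\beta^KV$. So the terms with $n\ge K$ sum to at most

$$CLV\sqrt{K!}\,\beta^K\sum_{n\ge K}\binom nK^{-1/2}\le CL\varepsilon^KV.$$

Let $a_n^2=\int V(v^{(n)})^2$. We claim that $a_0^2\le L^Ce^{-\varepsilon K/4}$, and may assume $a_0\ge e^{-K}$. Integration by parts gives

$$a_n/a_{n-1}\le a_{n+1}/a_n+\beta.$$

If $a_n>(5\sqrt K)^na_0$ for some $n\le K$, then all later ratios up to index $2K$ exceed $3\sqrt K$. This would give $a_{2K}\ge(9K/e)^K$, contradicting $a_{2K}\le L^C(2K)^K$. Hence $\beta^na_n\le(5\varepsilon)^na_0$ for $n\le K$.

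On $|x-x_0|\le x_0/4$ we have $f\asymp p(x_0)$, with constants depending only on $p$. There $\eta=v/f+O(e^{-cx_0^2})$. Outside this interval, $\int V\le L^Ce^{-\varepsilon K/4}$. Isolating the term $n=0$ in Eq. (16), we get

$$c\,a_0^2\le C\varepsilon a_0^2+L^Ce^{-\varepsilon K/4}.$$

This proves the claim for small $\varepsilon$, depending only on $p$.

Now apply Lemma 3 with $g_*=g^\sharp$, $\rho=1$, Gaussian parameter $1/2$, and frequency $\sqrt{\varepsilon K}/4$. Its conclusion contradicts the claim, so there is an atom within $4\pi/\sqrt{\varepsilon K}$ of $x_0$. ∎

*Proof of Theorem 2 for $\alpha<1$.* The lower bound in (i) follows from Eq. (8), and that in (ii) from Lemma 10. It remains to bound $Z$. By Eq. (9), the interval $|x|\le4\Lambda\kappa$ contributes $O(\Lambda\kappa^2)=o(\kappa L)$.

Let $x_0\in[4\Lambda\kappa,B_0L]$ and fix a small $\delta$. Theorem 3 gives a point $x'=x_0+O(\omega_0)$ with no atom within $\pi(1-\delta)/\omega_0$.

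Apply Lemma 3 at $x'$ with $g_*=g^\sharp$, $\rho=1$ and $\beta=\delta$. Since $x'/\omega_0\to\infty$, Lemma 7 makes $W\cdot(p-\phi*g^\sharp)$ negligible. Hence $\int W(f-p)^2\ge e^{-(1+C\delta)\omega_0^2}$. Lemma 4 with $S=4\omega_0$ then yields a point $x_*$ with

$$u(x_*)\ge\exp\{-(1+C\delta)\omega_0^2+\delta(x_*-x')^2/4\},\tag{17}$$

where $C$ does not depend on $\delta$.

Suppose $\alpha>1/2$. Then $ML=o(\kappa^3)$, so $\omega_0\sim\kappa$. Comparing Eq. (17) first with $u\le1$, and then with $u\preceq e^{-\kappa^2}$, gives $|x_*-x_0|\le C\kappa$. This constant is also independent of $\delta$. Lemma 5 now gives

$$Z([x_0,x_0+\kappa])\le(1+C\delta)\kappa^2/2\pi.$$

Summing these bounds and letting $\delta\to0$ proves (i).

Suppose $\alpha\le1/2$. Then $\omega_0\le C(ML)^{1/3}$. With $\delta$ fixed, Eq. (17) and $u\le1$ give $|x_*-x_0|\le C\omega_0$. Apply Jensen's formula on a disc of radius $C'\omega_0$ about $x_*$, using $|u(x+iy)|\le2e^{y^2/2}$. It gives $Z([x_0,x_0+\omega_0])\le C\omega_0^2$. Summing, $Z(LJ)\le CL(ML)^{1/3}$, which proves (ii).

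Finally, if $\alpha<1/2$ then $\nu_\sigma=o(\sigma^{-4/3})$, so Eq. (4) fails for every $J$. If $\alpha=1/2$ then $\nu_\sigma\asymp\sigma^{-4/3}$, and the lower bound in (ii) shows that Eq. (4) fails for $J$ far enough from the origin. ∎
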